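\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}

\begin{document}
\title{Attainable Levels of Power Concentration in Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When concentration of power is measured by the sum of squared Deegan-Packel indices, a dictatorship scores $1$, two-person unanimity scores $1/2$, and the United Nations Security Council scores $11/135$. We ask which numbers can be the score of a voting game.

For monotonic voting games, the attainable levels are exactly $1$, the numbers $(t+1)/(4t)$ with $t=1,2,\ldots$, and all rational numbers in $(0,1/4]$. For weighted voting by simple majority, with integer weights of odd total, they are exactly $1$, $1/3$, $13/48$, and all rational numbers in $(0,1/4]$. In contrast, the sum of squared Shapley-Shubik indices attains every rational number in $(0,1]$ on monotonic voting games. In all three results the number of players is finite but unrestricted.
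\end{abstract}

\section{Introduction}\label{SEC_INTRO}

A power index describes a voting rule by one number for each voter. To compare rules, it is convenient to condense these numbers into a single level of concentration. Abe (2026) showed that four axioms determine such a measure on monotonic voting games up to a constant factor. His measure, denoted by $\mu$, is the sum of the squared power indices of Deegan and Packel (1978). Its reciprocal can be read as an effective number of players, like the effective number of parties of Laakso and Taagepera (1979) and its power-based version due to Caulier and Dumont (2005).

To interpret a reading of a measure, one needs to know its scale. This leads to the following question: Which levels of concentration can a voting game have? For market shares the analogous question is trivial, since shares vary continuously. Voting games form a discrete domain, as Abe emphasizes, and nothing guarantees that a level between two attainable levels can even be approached.

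The closest earlier results concern the inverse power index problem. Alon and Edelman (2010) showed that some distributions cannot be approximated by the Banzhaf index, however many players are allowed. Kurz (2016) obtained such bounds for other indices, including the Deegan-Packel index. Kurz (2018, Theorem 4) proved that a player who is not a dictator has a Deegan-Packel index of at most $1/2$, which implies that $\mu$ has no value in $(1/2,1)$. These results exclude certain distributions. We know of no earlier work that determines the range of $\mu$.

This paper determines the range. It has a discrete part and a dense part, which meet at $1/4$. The effective number of players $1/\mu$ of a monotonic voting game can be
\[
1,\quad 2,\quad \frac83,\quad 3,\quad \frac{16}{5},\quad \ldots,\quad \frac{4t}{t+1},\quad\ldots,\qquad\text{or any rational number }\geq 4,
\]
and nothing else. We also solve the problem for parliaments that have an odd number of seats and decide by simple majority, the players being the parties. There, the effective number can be
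\[
1,\quad 3,\quad \frac{48}{13},\qquad\text{or any rational number }\geq 4,
\]
and nothing else.

The discrete part is obtained from Abe's description of $\mu$ as an overlap among minimal winning coalitions. The main difficulty is to attain every rational level below $1/4$ exactly under simple majority. In such a game, minimal winning coalitions cannot be added independently of one another, and the sizes of large coalitions enter $\mu$ as denominators. We build majority games from threshold graphs and show that three quadratic statistics of these graphs can be adjusted independently. This freedom allows us to cancel the denominators.

Section \ref{SEC_PREL} fixes notation. Section \ref{SEC_TOOLS} develops three lemmas, which Section \ref{SEC_CHAR} uses to characterize the attainable levels. Section \ref{SEC_ALT} treats the measure based on the Shapley-Shubik index. Section \ref{SEC_APL} returns to the United Nations Security Council (UNSC), and Section \ref{SEC_CONC} concludes.

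\section{Preliminaries}\label{SEC_PREL}

A \textit{monotonic voting game} $(N,W)$ consists of a finite player set $N$ and a family $W\subseteq 2^N$ of winning coalitions that contains $N$, does not contain $\emptyset$, and is closed under taking supersets. We write $M(W)$ for the family of minimal winning coalitions and put $m=|M(W)|$. The Deegan-Packel index and the concentration measure are
\[
DP_i(N,W)=\frac1m\sum_{S:\,i\in S\in M(W)}\frac1{|S|},\qquad \mu(N,W)=\sum_{i\in N}DP_i(N,W)^2 .
\]
The indices sum to one, so $\mu(N,W)$ is a rational number in $(0,1]$. Expanding the squares gives the overlap formula of Abe (2026):
\begin{equation}
\mu(N,W)=\frac1{m^2}\sum_{(S,T)\in M(W)^2}\frac{|S\cap T|}{|S|\cdot|T|}.\label{eq_overlap}
\end{equation}

A \textit{veto player} belongs to all winning coalitions. A game is a \textit{dictatorship} if $M(W)=\{\{i\}\}$ for some $i$. The \textit{star} with $t\geq1$ leaves is the game with $M(W)=\{\{0,1\},\ldots,\{0,t\}\}$. Its center has index $1/2$ and each leaf has index $1/(2t)$. Hence, its concentration is $(t+1)/(4t)$.

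We call $(N,W)$ a \textit{majority game} if there are positive integer weights with an odd total such that a coalition wins if and only if it holds more than half of the total. A majority game is \textit{constant-sum}: for every $S\subseteq N$, exactly one of $S$ and $N\setminus S$ wins. In a constant-sum monotonic game, any two winning coalitions meet, and a veto player wins alone. Therefore, such a game is a dictatorship if it has a veto player or a winning singleton.

We use Lagrange's theorem that every nonnegative integer is a sum of four squares of integers (Hardy and Wright, 1979, Chapter XX). The symbol $\|\cdot\|$ denotes the maximum norm.

\section{Overlap and constructions}\label{SEC_TOOLS}

\subsection{Excess}

In (\ref{eq_overlap}), a term with $S\neq T$ is at most $1/4$. Indeed, if $|S|\leq|T|$, then minimality gives $|S\cap T|\leq|S|-1$, and $(|S|-1)/|S|^2\leq1/4$. A level above $1/4$ must therefore be sustained by the $m$ diagonal terms. To keep track of this, define the \textit{excess} of a game by $E=36m^2(\mu(N,W)-1/4)$. If $E>0$, then
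\[
\mu(N,W)=\frac{t+1}{4t},\qquad\text{where } t=\frac{9m^2}{E}.
\]
By (\ref{eq_overlap}),
\begin{equation}
E=\sum_{S}g(S)-\sum_{\{S,T\}}c(S,T),\qquad g(S)=\frac{36}{|S|}-9,\qquad c(S,T)=18-\frac{72|S\cap T|}{|S|\cdot|T|}\geq0,\label{eq_excess}
\end{equation}
where the second sum is over unordered pairs of distinct members of $M(W)$.

Let $m_1$, $m_2$, and $m_3$ be the numbers of singletons, doubletons, and triples in $M(W)$. Among the unordered pairs of members of $M(W)$, let $x$ count those formed by two disjoint doubletons, and let $y$ count those formed by a doubleton and a triple disjoint from it. Let $z$ be the sum of $2-|S\cap T|$ over the unordered pairs of distinct triples in $M(W)$.

\begin{lemma}\label{LEM_EXCESS}
If $m_1=0$ and $E>0$, then $m=m_2+m_3$, $z=0$, and the game belongs to a row of Table \ref{TBL_EXCESS}.
\end{lemma}

\begin{table}[htbp]
\centering
\caption{Positive excess without winning singletons}\label{TBL_EXCESS}
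\begin{tabular}{cccc|cc}
\hline
$m_3$ & $m_2$ & $x$ & $y$ & $E$ & $t=9m^2/E$\\
\hline
0 & $\geq1$ & 0 & 0 & $9m$ & $m$\\
0 & 3 & 1 & 0 & 9 & 9\\
0 & 4 & 1 & 0 & 18 & 8\\
0 & 5 & 2 & 0 & 9 & 25\\
1 & $\geq0$ & 0 & 0 & $3m$ & $3m$\\
1 & 4 & 0 & 1 & 3 & 75\\
2 & 0 & 0 & 0 & 4 & 9\\
2 & 1 & 0 & 0 & 1 & 81\\
3 & 0 & 0 & 0 & 3 & 27\\
\hline
\end{tabular}
\end{table}

\begin{proof}
Suppose that $T\in M(W)$ has at least four members, and let $S\in M(W)\setminus\{T\}$. If $|S|=2$, then $c(S,T)\geq9=g(S)$. If $|S|=3$, then $c(S,T)\geq6>g(S)$. If $|S|\geq4$, then $c(S,T)\geq0\geq g(S)$. Thus $E\leq g(T)\leq0$, a contradiction. Hence, $m=m_2+m_3$.

The value of $c$ is $18$ for disjoint coalitions, $0$ for two doubletons that meet, $6$ for a doubleton and a triple that meet, and $2+8(2-|S\cap T|)$ for two triples. Therefore,
\begin{equation}
E=m_2(9-6m_3)+m_3(4-m_3)-18x-12y-8z.\label{eq_E23}
\end{equation}

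We claim that
\begin{equation}
x\geq1\text{ and }m_2>2x\quad\Longrightarrow\quad(m_2,x)\in\{(3,1),(4,1),(5,2)\}.\label{eq_graph}
\end{equation}
Since $m_2>2x$, some doubleton $\{i,j\}$ meets all doubletons. Let $p$ other doubletons contain $i$ and let $q$ other doubletons contain $j$, where $p\geq q$. Then $m_2=1+p+q$, and $q\geq1$ because $x\geq1$. Each of the $q$ doubletons meets at most one of the $p$ doubletons. Hence, $2q(p-1)\leq2x\leq p+q$, which gives $(2q-1)(2p-3)\leq3$. It follows that $(p,q)$ is $(1,1)$, $(2,1)$, $(3,1)$, or $(2,2)$, and that $x$ is $1$, $1$, $2$, or $2$, respectively. This proves (\ref{eq_graph}).

If $m_3=0$, then $E=9(m_2-2x)$, and (\ref{eq_graph}) yields the first four rows.

If $m_3=1$, then $E=3(m_2+1-6x-4y)$, so $m_2\geq6x+4y$. By (\ref{eq_graph}), $x=0$. The case $y=0$ is the fifth row. If $y\geq1$, there are at least four doubletons, and they meet pairwise. They therefore share a player, who lies outside the triple. The triple then meets at most three of them, so $m_2\geq4y\geq4(m_2-3)$. Hence, $m_2=4$ and $y=1$, which is the sixth row.

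If $m_3\geq2$, then (\ref{eq_E23}) is positive only when $x=y=z=0$ and $(m_3,m_2)$ is $(2,0)$, $(2,1)$, or $(3,0)$. These are the last three rows.
\end{proof}

\subsection{Threshold graphs}

Let $K\geq2$, and let $\lambda=(\lambda_1,\ldots,\lambda_K)$ be a vector of nonnegative integers. The graph $\Gamma(\lambda)$ has pairwise adjacent \textit{core} vertices $1,\ldots,K$ and, for each $j$, a further $\lambda_j$ vertices \textit{of type $j$}, whose neighbors are exactly the core vertices $1,\ldots,j$. It is a threshold graph in the sense of Chv\'atal and Hammer (1977). Its numbers of vertices, edges, and triangles are
\begin{equation}
n=K+\sum_j\lambda_j,\qquad e=\binom K2+\sum_jj\lambda_j,\qquad\tau=\binom K3+\sum_j\binom j2\lambda_j.\label{eq_net}
\end{equation}
Let $f_v$ and $\tau_v$ be the numbers of edges and triangles that contain vertex $v$, and put
\[
Q(\lambda)=\Big(\sum_vf_v^2,\ \sum_vf_v\tau_v,\ \sum_v\tau_v^2\Big).
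\]
The next lemma says that $Q(\lambda)$ can be moved over a large cube of lattice points while $n$, $e$, and $\tau$ stay fixed. It is essential that the lattice does not depend on the size of the cube.

\begin{lemma}\label{LEM_TUNE}
There is a positive integer $L$ with the following property. For every $\Lambda>0$ there is $K$ such that, for every sufficiently large multiple $\nu$ of $2L$, there are integers $n,e,\tau$ and a vector $Q^0\in L\mZ^3$ satisfying the following.
\begin{itemize}
\item[(a)] $n=K+234\nu$, $e\in2L\mZ$, $e=O(\nu)$, $\tau=O(\nu)$, and $\|Q^0\|=O(\nu^2)$, with implied constants depending only on $\Lambda$.
\item[(b)] For every $Z\in L\mZ^3$ with $\|Z\|\leq\Lambda\nu^2$, some graph $\Gamma(\lambda)$ has $n$ vertices, $e$ edges, $\tau$ triangles, and $Q(\lambda)=Q^0+Z$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Blocks.} A vertex of type $j$ lies in $j$ edges and $\binom j2$ triangles. For a core vertex $i$,
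\[
f_i=K-1+\sum_{j\geq i}\lambda_j,\qquad\tau_i=\binom{K-1}2+\sum_{j\geq i}(j-1)\lambda_j.
\]
Hence,
\begin{equation}
Q(\lambda)=\sum_{j,j'}\lambda_j\lambda_{j'}\kappa(j,j')+\sum_j\lambda_j\pi(j)+Q(0),\label{eq_Q}
\end{equation}
where the coordinates of $\pi$ are polynomials of degree at most four, and
\[
\kappa(j,j')=\min\{j,j'\}\cdot\Big(1,\ \frac{j+j'-2}2,\ (j-1)(j'-1)\Big).
\]

For positive integers $p$ and $h$, the \textit{block} $(p,h)$ consists of the six types $j_l=p+1+hl$, $l=0,\ldots,5$. Its \textit{span} is the interval $[j_0,j_5]$. Take blocks with pairwise disjoint spans in $[1,K]$, and give each block an integer \textit{amplitude} $b$ with $0\leq b\leq\nu/10$. On that block, set
\[
\lambda_{j_l}=\nu+b\varepsilon_l,\qquad(\varepsilon_0,\ldots,\varepsilon_5)=(1,-5,10,-10,5,-1).
\]
Set $\lambda_j=0$ for all remaining types. The vector $\varepsilon$ is a fifth difference, so $\sum_l\varepsilon_lF(l)=0$ for every polynomial $F$ of degree at most four. By (\ref{eq_net}), the numbers $n$, $e$, and $\tau$ do not depend on the amplitudes.

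Fix a block. Each of the following functions of $l\in\{0,\ldots,5\}$ agrees with a polynomial of degree at most four:
\[
\pi(j_l),\qquad\kappa(j_l,j')\text{ for a fixed $j'$ outside the span},\qquad\sum_{l'=0}^5\kappa(j_l,j_{l'}).
\]
For the last function, split the sum into $l'\leq l$ and $l'>l$. On each part, the summand is a polynomial in $(l,l')$ of total degree at most three. It follows that in (\ref{eq_Q}) all terms linear in an amplitude vanish, as do all products of amplitudes of different blocks. Writing $Q^*$ for the value at zero amplitudes, we obtain
\begin{equation}
Q(\lambda)=Q^*+\sum_{\text{blocks}}b^2\Delta(p,h),\qquad\Delta(p,h)=\sum_{l,l'}\varepsilon_l\varepsilon_{l'}\kappa(j_l,j_{l'}).\label{eq_blocks}
\end{equation}

To compute $\Delta$, let $\gamma_l=\sum_{l'\geq l}\varepsilon_{l'}$ and $\theta_l=\sum_{l'\geq l}l'\varepsilon_{l'}$. Then $\gamma=(0,-1,4,-6,4,-1)$ and $\theta=(0,0,5,-15,15,-5)$. For $l=1,\ldots,5$, a unit amplitude changes $(f_i,\tau_i)$ by $(\gamma_l,p\gamma_l+h\theta_l)$ at the $h$ core vertices $i\in(j_{l-1},j_l]$. It affects no other core vertex. Since $\sum\gamma_l^2=70$, $\sum\gamma_l\theta_l=175$, and $\sum\theta_l^2=500$, we have
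\begin{equation}
\Delta(p,h)=h\cdot\big(70,\ 70p+175h,\ 70p^2+350ph+500h^2\big).\label{eq_Delta}
\end{equation}
In particular, $\Delta(p,1)$ is the image of $(1,p,p^2)$ under a fixed invertible linear map.

\medskip\noindent\textbf{Step 2: Short blocks.} The four disjoint sets
\[
\{1,9,-10\},\quad\{-1,-9,10\},\quad\{5,6,-11\},\quad\{-5,-6,11\}
\]
all have sum $0$ and sum of squares $182$.\footnote{Sets with equal power sums are the subject of the classical Prouhet-Tarry-Escott problem; see Hardy and Wright (1979, Chapter XXI).} Use the $36$ blocks $(6(23i+c),1)$, where $i\in\{1,2,3\}$ and $c$ belongs to one of these sets. Their spans are disjoint and lie in $[1,486]$. The sum of $\Delta(6(23i+c),1)$ over $c$ in one of the four sets is the same for all four. Denote it by $\sigma_i$. The corresponding sum of $(1,p,p^2)$ is $(3,\,414i,\,36(1587i^2+182))$, so $\sigma_1,\sigma_2,\sigma_3$ are linearly independent. Define
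\[
L=|\det(\sigma_1,\sigma_2,\sigma_3)|.
\]
By Cramer's rule, every vector in $L\mZ^3$ is an integer combination of $\sigma_1,\sigma_2,\sigma_3$.

Give a common amplitude to the three blocks that come from the same $i$ and the same set. By Lagrange's theorem, the short blocks can then contribute $\sum_iz_i\sigma_i$ to (\ref{eq_blocks}) for any integers $z_1,z_2,z_3\in[0,\nu^2/100]$.

\medskip\noindent\textbf{Step 3: Long blocks.} For $h\geq100$, add the blocks $(6ih,h)$, $i=1,2,3$. All $39$ spans are disjoint. By (\ref{eq_Delta}),
\[
\Delta_i:=\Delta(6ih,h)=\operatorname{diag}(h,h^2,h^3)\,\Delta(6i,1).
\]
Hence, every $Z\in\mR^3$ can be written as $\sum_i\zeta_i\Delta_i$ with $|\zeta_i|\leq C_0\|Z\|/h$, where $C_0$ is an absolute constant. Fix $h\geq\max\{100,400C_0\Lambda\}$ and a multiple $K$ of $4L$ with $K\geq24h$.

There are $6\cdot39=234$ types in the blocks, so $n=K+234\nu$. At zero amplitudes, every $\lambda_j$ is a multiple of $2L$. Thus $e\in2L\mZ$ by (\ref{eq_net}). Moreover, the $K$ core vertices then have the same $(f_i,\tau_i)$ modulo $L$, and hence $Q^*\in L\mZ^3$. Choose $Q^0\in L\mZ^3$ within distance $L$ of
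\[
Q^*+\frac{\nu^2}{200}\sum_{i=1}^3(\sigma_i+\Delta_i).
\]
Since $K$ is fixed, the estimates in (a) follow from (\ref{eq_net}) and (\ref{eq_Q}).

Let $Z=\sum_i\zeta_i\Delta_i$ be as in (b), so that $|\zeta_i|\leq\nu^2/400$. As the amplitude $b_i$ of the $i$th long block, take the largest multiple of $L$ with $b_i^2\leq\nu^2/200+\zeta_i$. Then $0\leq b_i\leq\nu/10$, and
\[
Q^0+Z-Q^*-\sum_ib_i^2\Delta_i=\frac{\nu^2}{200}\sum_i\sigma_i+O(\nu)
\]
uniformly in $Z$. The left-hand side belongs to $L\mZ^3$. It therefore equals $\sum_iz_i\sigma_i$ with integers $z_i=\nu^2/200+O(\nu)$. For large $\nu$, these integers lie in $[0,\nu^2/100]$, and the short blocks supply this remainder. This proves (b).
\end{proof}

\subsection{Majority games}

We now turn a graph into a majority game. The use of one extra player to make a game constant-sum is a standard device (see Taylor and Zwicker, 1999).

\begin{lemma}\label{LEM_GAME}
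Let $\Gamma(\lambda)$ have vertex set $V$, and let $k\geq0$ and $a\geq2$ be integers. Put
\[
s=k+a+n-2,\qquad\bar m=a+\binom n2+\tau+\frac k{k+1},\qquad\alpha=\frac{n-1}{k+3}+\frac es,\qquad\beta=\frac1{k+3}+\frac1s.
\]
There is a majority game with player set $\{0\}\cup U\cup J\cup V$, where $|U|=2k$ and $|J|=a$, in which $\bar m\cdot DP_i$ equals
\begin{align*}
d_0&=\frac a{k+2}+\frac{\binom n2-e}{k+3}+\frac\tau{k+4}&&\text{if }i=0,\\
d_U&=\frac12\Big(d_0+\frac es+\frac1{k+1}\Big)&&\text{if }i\in U,\\
d_J&=\frac1{k+2}+\frac es&&\text{if }i\in J,\\
d_v&=\alpha-\beta f_v+\frac{\tau_v}{k+4}&&\text{if }i=v\in V.
\end{align*}
\end{lemma}

\begin{proof}
Give weight $3K+i-1$ to core vertex $i$, weight $5K+1-j$ to each vertex of type $j$, and weight $8K+1$ to each member of $J$. Call $X\subseteq J\cup V$ \textit{light} if its weight is at most $8K$. The light sets are exactly the empty set, the single vertices, and the edges of $\Gamma(\lambda)$.

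Let $\Omega$ be the weight of $J\cup V$, and give player $0$ the weight $\Omega-16K-1>0$. The weight of $\{0\}\cup J\cup V$ is the odd number $\Omega'=2\Omega-16K-1$. We call the majority game on this set the \textit{inner game}. Its quota is $\Omega-8K$. Thus, for $X\subseteq J\cup V$, the coalition $\{0\}\cup X$ wins if and only if $X$ is not light, and $X$ wins if and only if $(J\cup V)\setminus X$ is light. Since $a\geq2$ and the graph has no isolated vertex, the minimal winning coalitions of the inner game are as follows:
\begin{itemize}
\item player $0$ with one member of $J$ ($a$ coalitions);
\item player $0$ with two nonadjacent vertices ($\binom n2-e$ coalitions);
\item player $0$ with a triangle ($\tau$ coalitions);
\item $J\cup V$ without the two ends of an edge ($e$ coalitions).
\end{itemize}

Now give each member of $U$ the weight $\Omega'$. The total weight $(2k+1)\Omega'$ is odd. A minimal winning coalition of the resulting majority game consists either of $k+1$ members of $U$, or of $k$ members of $U$ and a minimal winning coalition of the inner game. The coalitions of the latter kind have sizes $k+2$, $k+3$, $k+4$, and $s$, respectively. Since $\binom{2k}{k+1}=\frac k{k+1}\binom{2k}k$, we have $m=\binom{2k}k\bar m$.

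It remains to sum $1/|S|$ over the minimal winning coalitions containing each player and to divide by $\binom{2k}k$. This gives $d_0$ and $d_J$ directly. A vertex $v$ belongs to $n-1-f_v$ nonadjacent pairs and to $\tau_v$ triangles, and it avoids $e-f_v$ edges, which gives $d_v$. If $k\geq1$, a member of $U$ belongs to half of the $k$-subsets of $U$ and to $\binom{2k-1}{k}=\frac12\binom{2k}k$ of the $(k+1)$-subsets, which gives $d_U$.
\end{proof}

\section{Characterization of attainable levels}\label{SEC_CHAR}

\subsection{Characterization}

The following proposition is our main result.

\begin{proposition}\label{PROP_MAIN}
Let $r$ be a real number.
\begin{itemize}
\item[(i)] Some monotonic voting game has concentration $r$ if and only if $r=1$, or $r=(t+1)/(4t)$ for a positive integer $t$, or $r$ is a rational number in $(0,1/4]$.
\item[(ii)] Some majority game has concentration $r$ if and only if $r\in\{1,\,1/3,\,13/48\}$ or $r$ is a rational number in $(0,1/4]$.
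\end{itemize}
\end{proposition}

\begin{proof}
We begin with necessity. Since $\mu$ is positive and rational, only games with $E>0$ need to be considered.

For (i), we show that $t=9m^2/E$ is an integer unless the game is a dictatorship. If $m_1=0$, this follows from Lemma \ref{LEM_EXCESS}. Let $m_1\geq1$, and put $m'=m-m_1$. If $m'=0$, then $\mu=1/m_1$, so $\mu$ is $1$, $1/2$ ($t=1$), or $1/3$ ($t=3$). Suppose that $m'\geq1$. Let $E'$ be the excess of the game whose minimal winning coalitions are the $m'$ non-singletons in $M(W)$. A singleton in $M(W)$ is disjoint from every other member. Hence, by (\ref{eq_excess}),
\[
E=E'+9m_1(4-m_1)-18m_1m',\qquad E'\leq9m'.
\]
\begin{itemize}
\item If $m_1\geq3$, then $E\leq27-45m'<0$, which is impossible.
\item If $m_1=2$, then $E\leq36-27m'$, so $m'=1$. Thus $E=E'\in\{9,3\}$ and $t\in\{9,27\}$.
\item If $m_1=1$, then $E\leq27-9m'$, so $m'\leq2$. If $m'=1$ and $S$ is the non-singleton, then $E=36/|S|$ and $t=|S|$. If $m'=2$, then $E=E'-9$. Table \ref{TBL_EXCESS} then forces $E'=18$, and $t=9$.
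\end{itemize}

For (ii), consider a constant-sum monotonic game with $E>0$ that is not a dictatorship. It has no veto player, and $m_1=x=y=0$. Lemma \ref{LEM_EXCESS} leaves four cases.
\begin{itemize}
\item Let $m_3=0$. Doubletons that meet pairwise and have no common player form a triangle. Hence, $\mu=1/3$.
\item Let $m_3=1$. Then $m_2\geq2$, since otherwise there is a veto player. The doubletons do not form a triangle, because a triple meeting all three sides would contain one of them. They therefore share a player. This player lies outside the triple, so the triple contains the other member of each doubleton, and $m_2\leq3$. If $m_2=2$, then $M(W)=\{\{1,2\},\{1,3\},\{2,3,4\}\}$ up to labels. This is impossible, as both $\{2,3\}$ and its complement lose. If $m_2=3$, then $t=12$ and $\mu=13/48$.
\item Let $m_3=2$. Since $z=0$, we may write the triples as $\{1,2,3\}$ and $\{1,2,4\}$. There is at most one doubleton, and neither $1$ nor $2$ is a veto player. Hence, there is a doubleton that avoids $1$ and $2$ and meets both triples, namely $\{3,4\}$. This is impossible, as both $\{1,3\}$ and its complement lose.
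\item Let $m_3=3$. Then $m_2=0$, and the second and third triples each omit only one member of the first. Hence, there is a veto player, which is impossible.
\end{itemize}

We turn to sufficiency. The stars attain the levels $(t+1)/(4t)$. The majority games with weights $(1)$ and $(1,1,1)$ attain $1$ and $1/3$. The weights $(2,1,1,1)$ give the indices $(9,5,5,5)/24$ and the level $13/48$. The weights $(3,1,1,1,1)$ give the indices $(8,3,3,3,3)/20$ and the level $1/4$. The rational levels below $1/4$ are supplied by Proposition \ref{PROP_REAL} below.
\end{proof}

Proposition \ref{PROP_MAIN} shows that a non-dictatorial game above the level $1/4$ has exactly the concentration of some star, even if it looks quite different from a star. The necessity part of (ii) uses only the constant-sum property, so (ii) also describes the range of $\mu$ on all constant-sum monotonic games. Similarly, the star with $t$ leaves is the weighted game with weights $(t,1,\ldots,1)$ and quota $t+1$, so (i) also describes the range on weighted games with arbitrary quotas.

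\subsection{Exact attainment below $1/4$}

\begin{proposition}\label{PROP_REAL}
For every rational number $r\in(0,1/4)$, there is a majority game $(N,W)$ with $\mu(N,W)=r$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Constants.} Let $r_0$ be the denominator of $r$. Choose the integer $k\geq0$ with $\frac1{2(k+3)}\leq r<\frac1{2(k+2)}$, and define
\[
\psi(x)=\frac{k+2}2\Big(\frac x{k+2}+\frac1{2(k+3)}\Big)^2-r\Big(x+\frac12\Big)^2.
\]
We have $4\psi(0)=\frac{k+2}{2(k+3)^2}-r<0$, while the leading coefficient $\frac1{2(k+2)}-r$ is positive. Fix $0<x_1<x_2$ with $\psi(x_1)<0<\psi(x_2)$. With $L$ as in Lemma \ref{LEM_TUNE}, put
\begin{align*}
P&=2Lr_0(k+1)(k+2)(k+3)^2(k+4),\\
C&=\frac P{x_1}\Big(1+\max_{x_1\leq x\leq x_2+1}|\psi'(x)|\Big),\\
\Lambda&=235^2L(C+2)(k+4)^2(x_2+1).
\end{align*}
These constants depend only on $r$. Apply Lemma \ref{LEM_TUNE} with this $\Lambda$ to obtain $K$ and, for each large multiple $\nu$ of $2L$, the data $n,e,\tau,Q^0$.

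\medskip\noindent\textbf{Step 2: An approximate solution.} In the expressions of Lemma \ref{LEM_GAME}, substitute $a=s-k-n+2$ and regard $s>0$ as a real variable. For $Q\in\mR^3$, define
\begin{align}
\Psi(s,Q)={}&d_0^2+2kd_U^2-r\bar m^2+ad_J^2+n\alpha^2-4\alpha\beta e+\frac{6\alpha\tau}{k+4}\nonumber\\
&+\beta^2Q_1-\frac{2\beta}{k+4}Q_2+\frac1{(k+4)^2}Q_3.\label{eq_Psi}
\end{align}
Since $\sum_vf_v=2e$ and $\sum_v\tau_v=3\tau$, the last six terms add up to $\sum_vd_v^2$ when $Q=Q(\lambda)$. Hence, the game of Lemma \ref{LEM_GAME} satisfies
\begin{equation}
\Psi(s,Q(\lambda))=\bar m^2\big(\mu(N,W)-r\big).\label{eq_goal}
\end{equation}

Let $s=xn^2$ with $x\in[x_1,x_2+1]$, and let $\nu\to\infty$. By Lemma \ref{LEM_TUNE}(a),
\[
d_0=\Big(\frac x{k+2}+\frac1{2(k+3)}\Big)n^2+O(n),\qquad d_U=\frac{d_0}2+O(1),\qquad\bar m=\Big(x+\frac12\Big)n^2+O(n).
\]
Their derivatives with respect to $s$ are $\frac1{k+2}$, $\frac1{2(k+2)}+o(1)$, and $1$. At $Q=Q^0$, every term of (\ref{eq_Psi}) after the first three is $O(n^3)$ and has derivative $O(1)$. Therefore, uniformly in $x$,
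\[
n^{-4}\Psi(xn^2,Q^0)\to\psi(x),\qquad n^{-2}\frac{\partial\Psi}{\partial s}(xn^2,Q^0)\to\psi'(x).
\]
For large $\nu$, the function $\Psi(\cdot,Q^0)$ thus has a zero in $[x_1n^2,x_2n^2]$. From now on, let $s$ be the least multiple of $P$ that is not smaller than this zero. For large $\nu$, we have $a\geq2$ and, using the mean value theorem,
\begin{equation}
|\Psi(s,Q^0)|\leq Cs,\qquad s\leq(x_2+1)n^2\leq235^2(x_2+1)\nu^2.\label{eq_approx}
\end{equation}

\medskip\noindent\textbf{Step 3: Divisibility.} Define the integers
\[
A=s\beta=\frac s{k+3}+1,\qquad B=\frac s{k+4}.
\]
Since $P$ divides $s$ and $2L$ divides $e$, the numbers $sd_0$, $sd_U$, $sd_J$, and $s\alpha$ are multiples of $L$, and $s\bar m$ is a multiple of $Lr_0$. Also, $Q^0\in L\mZ^3$. Multiplying (\ref{eq_Psi}) by $s^2$, we see term by term that
\[
Y=-\frac{s^2\Psi(s,Q^0)}L
\]
is an integer. By (\ref{eq_approx}), $|Y|\leq Cs^3$.

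Since $(k+3)^2$ divides $s$, every prime factor of $s$ divides $s/(k+3)=A-1$. As $s$ is even and $B$ divides $s$, it follows that $\gcd(A,2B)=1$.

\medskip\noindent\textbf{Step 4: An exact solution.} By coprimality, there is an integer $y_1\in[0,2B)$ such that $Y'=(Y-A^2y_1)/(2B)$ is an integer. Likewise, there is an integer $y_2\in[0,B)$ such that $B$ divides $Y'+Ay_2$. Put $y_3=2(Y'+Ay_2)/B$. Then
\begin{equation}
A^2y_1-2ABy_2+B^2y_3=Y.\label{eq_digits}
\end{equation}
Since $A\leq s$ and $2B\leq s$, equation (\ref{eq_digits}) gives
\[
|y_3|\leq\frac{(C+2)s^3}{B^2}=(C+2)(k+4)^2s.
\]
The same bound holds for $y_1$ and $y_2$. By (\ref{eq_approx}), the vector $Z=L\cdot(y_1,y_2,y_3)$ satisfies $\|Z\|\leq\Lambda\nu^2$. Lemma \ref{LEM_TUNE}(b) provides a graph $\Gamma(\lambda)$ with the given $n,e,\tau$ and with $Q(\lambda)=Q^0+Z$. For this graph,
\[
s^2\Psi(s,Q(\lambda))\overset{(\ref{eq_Psi})}{=}s^2\Psi(s,Q^0)+L\big(A^2y_1-2ABy_2+B^2y_3\big)\overset{(\ref{eq_digits})}{=}0.
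\]
By (\ref{eq_goal}), the majority game built from $\Gamma(\lambda)$, $k$, and $a$ has concentration $r$.
\end{proof}

\section{An alternative measure}\label{SEC_ALT}

Abe (2026) also considers the measure $\sum_iSS_i(N,W)^2$. Here $SS_i$ is the index of Shapley and Shubik (1954), the probability that $i$ turns the set of its predecessors from losing to winning in a uniformly random order of $N$. He notes that this measure satisfies all of his four axioms except Average. Kurz (2018) showed that the Shapley-Shubik index of a non-dictator can be arbitrarily close to $1$, so this measure has no gap just below $1$. In fact, it omits no rational level at all.

\begin{proposition}\label{PROP_SS}
Some monotonic voting game satisfies $\sum_{i\in N}SS_i(N,W)^2=r$ if and only if $r$ is a rational number in $(0,1]$.
\end{proposition}

\begin{proof}
Necessity is clear, and a dictatorship attains $1$. Let $r\in(0,1)$ be rational with denominator $r_0$.

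Let $N=\{0\}\cup V$ with $V=\{1,\ldots,n\}$. Take an integer $q$ with $7\leq q\leq n$ and a family $\mathcal F$ of six-element subsets of $V$. For $X\subseteq V$, let $X$ win if and only if $|X|\geq q$, and let $\{0\}\cup X$ win if and only if $|X|\geq7$ or $X\in\mathcal F$. This game is monotonic. With $\rho=|\mathcal F|/\binom n6$, we have
\[
SS_0=\frac{q-7+\rho}{n+1}.
\]
Adding a set to $\mathcal F$ raises the index of each of its members by $6!(n-6)!/(n+1)!$ and lowers that of every other player in $V$ by $7!(n-7)!/(n+1)!$. These two amounts sum to $1/R$, where $R=(n-6)\binom n6$. Let $\deg(v)$ be the number of members of $\mathcal F$ containing $v$, and let $\bar d=\rho\binom{n-1}5$ be the average degree. Since the players in $V$ are symmetric when $\mathcal F=\emptyset$, we obtain
\begin{equation}
SS_v=\frac{1-SS_0}n+\frac{\deg(v)-\bar d}R\qquad\text{for every }v\in V.\label{eq_SS}
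\end{equation}

We first choose $n$, $q$, and $\rho$. The function $\phi(y)=(1-ny)^2+ny^2$ decreases from $1$ to $1/(n+1)$ on $[0,1/(n+1)]$, where $|\phi'|\leq2n$. For large $n$, let $y^*$ be the solution of $\phi(y^*)=r$ in this interval. Solving the quadratic equation gives
\[
\xi_n:=(n+1)(1-ny^*)=1+\sqrt{n(r(n+1)-1)}.
\]
Thus $\xi_{n+1}-\xi_n\to\sqrt r\in(0,1)$, so two consecutive terms cannot both be close to integers. Hence, there are $\delta>0$ and infinitely many $n$, congruent to $0$ or $1$ modulo $1440r_0$, for which $\xi_n$ has distance at least $2\delta$ from $\mZ$. Take such an $n$ sufficiently large. Note that $2r_0$ divides $R=n(n-1)\cdots(n-6)/720$.

Let $y$ be the least multiple of $2/\binom n6$ with $y\geq y^*$. Since $ny^*\to1-\sqrt r$, we have $y\leq1/(n+1)$, and so $0\leq r-\phi(y)=O(n^{-5})$. The numbers $R$, $Rr$, and $Ry$ are even integers. By Lagrange's theorem,
\begin{equation}
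R^2(r-\phi(y))=2(b_1^2+b_2^2+b_3^2+b_4^2)\label{eq_four}
\end{equation}
for some nonnegative integers $b_i=O(n^{9/2})$. Define the integer $q$ and the number $\rho\in[0,1)$ by $q-7+\rho=(n+1)(1-ny)$. This quantity is $\xi_n+O(n^{-4})$, so $7\leq q\leq n$ and $\delta\leq\rho\leq1-\delta$. Both $\rho\binom n6$ and $\bar d=\rho\binom{n-1}5$ are integers, because $y\binom n6$ and $ny\binom{n-1}5=6y\binom n6$ are integers.

We next find $\mathcal F$ with the following target degrees: $\bar d+b_i$ at $i$ and $\bar d-b_i$ at $i+4$ for $i=1,\ldots,4$, and $\bar d$ elsewhere. We use the standard exchange argument for degree sequences. Let $V^+=\{1,2,3,4\}$ and $V^-=\{5,6,7,8\}$. Start with a family of $\rho\binom n6$ six-element sets that contains no set meeting $V^-$ and all other sets meeting $V^+$. Such a family exists because only $O(n^5)$ sets meet $V^+\cup V^-$. Its degrees are $\binom{n-5}5$ on $V^+$ and $0$ on $V^-$. Since $b_i=o(n^5)$, they are at least the targets on $V^+$ and at most the targets on $V^-$.

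The degrees and the targets have the same sum. If they differ, some $u$ is therefore above its target and some $v$ is below its target. Then $u\notin V^-$ and $v\notin V^+$, so $\deg(u)>\bar d>\deg(v)$. Hence, some member $X$ of the family contains $u$ but not $v$, while $(X\setminus\{u\})\cup\{v\}$ is not a member. Replace $X$ by this set. This preserves the inequalities on $V^+$ and $V^-$ and reduces the total deviation from the targets by two. Repeating this step yields the required $\mathcal F$.

In the resulting game, $SS_0=1-ny$, and
\[
\sum_{i\in N}SS_i^2\overset{(\ref{eq_SS})}{=}\phi(y)+\frac2{R^2}\sum_{i=1}^4b_i^2\overset{(\ref{eq_four})}{=}r.\qedhere
\]
\end{proof}

The gaps in Proposition \ref{PROP_MAIN}(i) are therefore not caused by the discreteness of voting games alone. Abe's other three axioms are compatible with a scale that contains every rational number in $(0,1]$, and the gaps become unavoidable when Average is added.

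\section{Application to UNSC}\label{SEC_APL}

Abe (2026) studies councils in which a proposal needs $k_1$ of $n_1$ permanent members and $k_2$ of $n_2$ non-permanent members. He finds
\[
\mu(n_1,k_1;n_2,k_2)=\frac1{(k_1+k_2)^2}\Big(\frac{k_1^2}{n_1}+\frac{k_2^2}{n_2}\Big),
\]
and the UNSC has $\mu(5,5;10,4)=11/135$. Our results have two consequences for this model.

First, the council $(1,1;t,1)$ is the star with $t$ leaves. By Proposition \ref{PROP_MAIN}(i), councils with a single permanent member already attain every level in $(1/4,1)$ that any monotonic voting game attains.

Second, the UNSC lies in the dense part of the scale. By Proposition \ref{PROP_REAL}, some majority game has concentration exactly $11/135$, and this game has no veto player. The same is true of every council with concentration at most $1/4$. A level in this region, even if it is known exactly, does not by itself reveal a veto or a supermajority requirement. The attainable levels that rule out a majority game are precisely the numbers $(t+1)/(4t)$ with $t\notin\{3,12\}$.

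\section{Conclusion}\label{SEC_CONC}

We have determined all values of the sum of squared Deegan-Packel indices, both on monotonic voting games and on majority games. In both classes, the scale changes its character at $1/4$. Every positive rational level up to $1/4$ is attainable. Above it, there remain only dictatorship and the levels of the stars, and majority games attain just three of these values.

The number of players has been unrestricted throughout, and the games built in Proposition \ref{PROP_REAL} are very large. We have not tried to make them small. How the least number of players needed for a rational level grows with its denominator remains open, as does the range of the Shapley-Shubik measure on majority games.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.
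\item Alon, N., and Edelman, P. H. (2010). The inverse Banzhaf problem. \textit{Social Choice and Welfare}, 34, 371--377.
\item Caulier, J.-F., and Dumont, P. (2005). The effective number of relevant parties: How voting power improves Laakso-Taagepera's index. MPRA Paper 17846.
\item Chv\'atal, V., and Hammer, P. L. (1977). Aggregation of inequalities in integer programming. \textit{Annals of Discrete Mathematics}, 1, 145--162.
\item Deegan, J., and Packel, E. W. (1978). A new index of power for simple $n$-person games. \textit{International Journal of Game Theory}, 7, 113--123.
\item Hardy, G. H., and Wright, E. M. (1979). \textit{An Introduction to the Theory of Numbers}, 5th edition. Oxford University Press.
\item Kurz, S. (2016). The inverse problem for power distributions in committees. \textit{Social Choice and Welfare}, 47, 65--88.
\item Kurz, S. (2018). The power of the largest player. arXiv:1803.04625.
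\item Laakso, M., and Taagepera, R. (1979). ``Effective'' number of parties: A measure with application to West Europe. \textit{Comparative Political Studies}, 12, 3--27.
\item Shapley, L. S., and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review}, 48, 787--792.
\item Taylor, A. D., and Zwicker, W. S. (1999). \textit{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press.
\end{list}

\end{document}
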